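# Social Learning with Self-Selected Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the belief collapse theorem of Bordignon, Matta and Sayed from one transmitted hypothesis, fixed in advance, to any number of hypotheses that each agent selects from its own current belief. With probability one, the network either learns the truth exponentially fast or settles forever on a *trap*, a set of false hypotheses described by explicit Kullback-Leibler inequalities. Absence of traps is necessary and sufficient for almost sure learning from all initial beliefs. The result covers randomized selection and, under a condition satisfied by Gaussian models, the max-belief rule that those authors examined by simulation.

## 1. Introduction and Related Work

In non-Bayesian social learning, networked agents alternate between processing private data and pooling the beliefs of their neighbors [3–5]. Bordignon, Matta and Sayed [1] studied messages that contain only the belief in one hypothesis $\theta_{\sf TX}$, with the remaining mass spread uniformly by the receiver. Their belief collapse theorem compares two Kullback-Leibler (KL) divergences from the true likelihood. If $\theta_{\sf TX}$ is closer than the average of the other likelihoods, all agents become certain of it. If it is farther, they reject it and stay indifferent among the rest. Agent-dependent likelihoods are treated in [2].

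With three or more hypotheses, this scheme identifies the truth only if the truth was chosen as the topic beforehand. Suppose instead that technicians diagnosing a fault report, at each round, their few main suspects and the probability of each. Different technicians mention different faults, and their lists change over time. Must the discussion settle? On which faults can it settle? Does a longer list help? The rule with one suspect, called max-belief sharing, is proposed at the end of [1]. The simulations there show both learning and mislearning, and we know of no earlier characterization of its limits.

We answer these questions for lists of any length. Call a list of false hypotheses a trap if each member is closer to the truth, in KL divergence, than the mixture of all the hypotheses left out. Theorem 1 shows that almost surely either the truth is learned or all agents eventually repeat the same trap. It also shows that each of these outcomes can occur. We allow some hypotheses to be imposed on every message, so that [1, Lemma 1 and Theorem 1] and their extension in [2] are the case of one imposed hypothesis and no selected ones. As consequences, we find that sharing two components can fail where sharing one succeeds, and we determine when a nonuniform completion of the messages removes mislearning.

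Later work on partial sharing keeps the topic fixed [6] or draws it independently of the beliefs [7, 8], and completes the messages from the receiver's memory. The schemes in [9–11] learn with belief-dependent messages, but through other recursions, which keep error-feedback variables or separate private beliefs. We retain the memoryless recursion of [1]. Its analysis there rests on a linear recursion for log-belief ratios, which breaks down as soon as agents choose different topics. Our main tools are a pathwise synchronization bound for the nonlinear recursion (Lemma 1) and an estimate showing that a list that is not a trap eventually makes room for the truth (Lemma 3).

## 2. Partial Information

There are $N$ agents and a set $\Theta$ of $H$ hypotheses, among which $\theta_0$ is true. Agent $k$ has likelihoods $L_k(\xi|\theta)$ and observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$ at time $i$. The vectors $(\xi_{k,i})_k$ are i.i.d. over time, and their entries may be dependent. The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $v$: $Av=v$, $\mathbb 1^\top v=1$, $v\succ0$.

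**Assumption 1 (Positive initial beliefs).** $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.

**Assumption 2 (Likelihood ratios).** The variables $\log[L_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|\theta_0)]$ are integrable.

### 2.1. Self-selection approach

Fix a possibly empty set $T\subset\Theta$ of imposed hypotheses, and put $F=\Theta\setminus T$. Each message covers $T$ and $m\ge0$ elements of $F$. We call such sets *admissible*. We require $|T|+m\ge1$, and that the number $h=H-|T|-m$ of omitted hypotheses is at least one. Every admissible $U$ has a *filling* $q_U$, a positive probability mass function (pmf) on $U^c$. The uniform filling is $q_U=1/h$.

At time $i$, agent $k$ computes $\psi_{k,i}$, selects an admissible set $U_{k,i}$, and transmits the entries of $\psi_{k,i}$ on that set. The recursion is

$$\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\tag{1}$$

$$\widehat\psi_{k,i}(\theta)=\begin{cases}\psi_{k,i}(\theta),&\theta\in U_{k,i},\\ \psi_{k,i}(U_{k,i}^c)\,q_{U_{k,i}}(\theta),&\theta\notin U_{k,i},\end{cases}\tag{2}$$

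$$\mu_{k,i}(\theta)\propto\prod_\ell\widehat\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{3}$$

The selected hypotheses are the $m$ elements of $F$ with the largest *scores* $\log\psi_{k,i}(\theta)+\gamma_{k,i}(\theta)$, with ties broken in a fixed order. We consider two rules.

- *Sampling* ($0<\beta<\infty$). The variables $\beta\gamma_{k,i}(\theta)$ are i.i.d. standard Gumbel and independent of the data. This is sampling without replacement with weights $\psi_{k,i}^\beta$; see [12].
- *Max-belief sharing* ($\beta=\infty$). Here $\gamma\equiv0$.

With uniform filling, the partial approach of [1] is $T=\{\theta_{\sf TX}\}$, $m=0$. Its third approach is $T=\emptyset$, $m=1$, $\beta=\infty$.

### 2.2. Traps

For a pmf $\pi$, write $P_{k,\pi}=\sum_\tau\pi(\tau)L_k(\tau)$. For admissible $U$ and $\theta\in U$, define

$$d(\theta)=\sum_kv_kD_{\sf KL}[L_k(\theta_0)\|L_k(\theta)],\qquad d(U^c)=\sum_kv_kD_{\sf KL}[L_k(\theta_0)\|P_{k,q_U}],$$

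$$g^U_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta)}{P_{k,q_U}(\xi_{k,i})},\qquad r_U(\theta)=\mathbb E[v^\top g_i^U(\theta)]=d(U^c)-d(\theta).\tag{4}$$

Throughout, dropping the agent index gives the vector over agents. An admissible set $U$ is a **trap** if

$$\theta_0\notin U\qquad\text{and}\qquad d(\theta)<d(U^c)\ \text{ for all }\theta\in U\setminus T.\tag{5}$$

Let $\mathcal E_U$ be the event that $U_{k,i}=U$ for all $k$ and all large $i$. Let $\mathcal E_0$ be the event that $\theta_0\in U_{k,i}$ for all $k$ and all large $i$.

We say that $\theta$ *is a mixture* if a single pmf $\pi$ on $\Theta\setminus\{\theta\}$ gives $L_k(\theta)=P_{k,\pi}$ for every $k$.

**Assumption 3 (Identifiability).** If $|T|+m=1$ and $\{\theta_0\}$ is admissible, then $d(\{\theta_0\}^c)>0$. If $|T|+m\ge2$, then $\theta_0$ is not a mixture, and either the agents have common likelihoods or $a_{kk}>0$ for all $k$.

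The next assumption matters only when an inequality in (5) is an exact equality.

**Assumption 4 (Ties).** Whenever $r_U(\theta)=0$ with $\theta_0\notin U$ and $\theta\in U\setminus T$, the variable $v^\top g_i^U(\theta)$ is not almost surely (a.s.) zero, and the variables in Assumption 2 are square integrable.

## 3. Convergence Analysis

Assumptions 1–4 hold in Lemmas 1–6. Define the *height* of $\theta$ at agent $k$ by

$$x_{k,i}(\theta)=\log\frac{h\,\psi_{k,i}(\theta)}{\psi_{k,i}(U_{k,i}^c)}\ \text{ if }\theta\in U_{k,i},\qquad x_{k,i}(\theta)=0\ \text{ otherwise}.$$

The *state* $(U_{k,i},x_{k,i})_k$ determines the vectors $\widehat\psi_{k,i}$ and is a time-homogeneous Markov chain. In the lemmas we restart the clock and place an arbitrary state at time $0$. We measure the noise by

$$w_i=1+\log H+\max_{U,\theta}|\log(hq_U(\theta))|+\max_{k,\theta}|\gamma_{k,i}(\theta)|+\max_{k,\theta}\left|\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta_0)}\right|.$$

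These variables are i.i.d. and integrable, so $\max_{j\le i}w_j=o(i)$ a.s. Constants $C\ge1$ depend only on the model and may change from line to line.

### 3.1. Synchronization

For $\theta\in F$, let $y_{k,i}(\theta)=x_{k,i}(\theta)^+$ and $M_i(\theta)=\max_ky_{k,i}(\theta)$. Set

$$S_i=\max_{\theta\in F}\big(M_i(\theta)-\min_ky_{k,i}(\theta)\big),\qquad \nu_i=\max_{k,\,\theta\in F}x_{k,i}(\theta)^-,\qquad\Delta_i=S_i+\nu_i.$$

An agent with $y_{k,i}(\theta)>0$ transmits $\theta$. In particular, all agents transmit $\theta$ when $M_i(\theta)>\Delta_i$. The first lemma bounds $\Delta_i$ regardless of how large the heights are.

**Lemma 1 (Synchronization).** *There are $C$ and $\rho\in(0,1)$ such that, along every trajectory and for all $\theta\in F$,*

$$\Delta_i\le C\Big(\rho^i\Delta_0+\sum_{j=1}^i\rho^{i-j}w_j\Big),\tag{6}$$

$$\min_ky_{k,i}(\theta)\ge\min_ky_{k,i-1}(\theta)-\Delta_{i-1}-4w_i.\tag{7}$$

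*Proof.* Let $\Psi_i$ be the $(m+1)$-th largest of the numbers $M_i(\theta)$, $\theta\in F$. Agent 1 omits at least one of any $m+1$ elements of $F$, so $\Psi_i\le S_i$.

*Step 1: an approximate recursion.* Fix $k$ and $i$, and let $z(\theta)=\sum_\ell a_{\ell k}x_{\ell,i-1}(\theta)$. Up to an additive constant, $\log\widehat\psi_{\ell,i-1}$ equals $x_{\ell,i-1}$ on $U_{\ell,i-1}$ and $\log(hq_{U_{\ell,i-1}})$ elsewhere. After a common shift, the scores $s(\theta)$ of agent $k$ at time $i$ therefore satisfy $|s(\theta)-z(\theta)|\le w_i$.

Let $s^*$ and $z^*$ be the $(m+1)$-th largest values of $s$ and $z$ on $F$, so that $|s^*-z^*|\le w_i$. The best omitted score is $s^*$, and the average of $h$ positive numbers is within a factor $h$ of their maximum. Hence $|x_{k,i}(\theta)-(s(\theta)-s^*)^+|\le2w_i$ on $F$, and so

$$|x_{k,i}(\theta)-(z(\theta)-z^*)^+|\le4w_i.$$

In particular $\nu_i\le4w_i$. Put $\epsilon_i=4w_i+\nu_{i-1}$. Since $-\nu_{i-1}\le z^*\le\Psi_{i-1}$, we obtain, entrywise,

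$$A^\top y_{i-1}(\theta)-(\Psi_{i-1}+\epsilon_i)\mathbb 1\le y_i(\theta)\le A^\top y_{i-1}(\theta)+\epsilon_i\mathbb 1.\tag{8}$$

The lower bound gives (7).

*Step 2: contraction of $\Psi$.* Choose $p$ such that all entries of $A^p$ are at least some $\alpha\in(0,1)$. Choose $n$ with $(1-\alpha)^np/\alpha\le1/2$, and let $D=((m+1)n+1)p$. Consider a window $[t,t+D]$ and put $E=\sum_{j=t+1}^{t+D}\epsilon_j$. By (8), neither $M_i(\theta)$ nor $\Psi_i$ can increase by more than $E$ between two times in the window.

Suppose that agent 1 omits $\theta$ at a time $i\in[t+p,t+D-p]$. Iterating the lower bound in (8) gives

$$0=y_{1,i}(\theta)\ge\alpha M_{i-p}(\theta)-p(\Psi_t+E)-E.$$

This inequality and the upper bound in (8) yield

$$M_i(\theta)\le\frac p\alpha\Psi_t+CE,\qquad M_{i+p}(\theta)\le(1-\alpha)M_i(\theta)+E.\tag{9}$$

Take the $m+1$ hypotheses with the largest $M_{t+D}$. Agent 1 omits one of them at each of the $(m+1)n$ times $t+p,t+2p,\dots,t+D-p$. Some $\theta$ among them is thus omitted at $n$ of these times. Apply the first bound in (9) at the first such time, and the second bound at all $n$. Then

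$$\Psi_{t+D}\le M_{t+D}(\theta)\le\tfrac12\Psi_t+CE.$$

Iterating over windows, and using $\nu_j\le4w_j$, proves (6) with $\Psi_i$ on the left.

*Step 3: conclusion.* By (8), $y_i(\theta)$ differs from $A^\top y_{i-1}(\theta)$ by at most $\Psi_{i-1}+\epsilon_i$ in each entry. Since $(A^\top)^j\to\mathbb 1v^\top$ geometrically, there is $\rho_1<1$ with

$$S_i\le C\rho_1^iS_0+C\sum_{j=1}^i\rho_1^{i-j}(\Psi_{j-1}+\epsilon_j).$$

Inserting the bound of Step 2 and enlarging $\rho<1$ gives (6). ∎

### 3.2. Unanimous phases

If all agents transmit the same set $U$ at times $i-1$ and $i$, then (1)–(3) give

$$x_i(\theta)=A^\top x_{i-1}(\theta)+g_i^U(\theta),\qquad\theta\in U,\tag{10}$$

where $|g^U_{k,i}(\theta)|\le2w_i$. This is the linear recursion of [1], and part (a) below is the standard argument of [1, 4, 5].

**Lemma 2 (Rates under unanimity).** *(a) Almost surely on $\mathcal E_U$, for all $k$ and $\theta\in U$,*

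$$\lim_{i\to\infty}\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(U^c)}=r_U(\theta),\qquad\mu_{k,i}(\cdot\,|U^c)=q_U\ \text{ for large }i.\tag{11}$$

*(b) If $U$ is a trap, there is $K$ such that $\mathbb P(\mathcal E_U)\ge1/2$ from any state in which all agents transmit $U$ with heights at least $K$ on $U\setminus T$.*

*Proof.* For any vectors with $\|u_j\|_\infty\le2w_j$, the geometric convergence of $(A^\top)^j$ gives

$$\Big\|\sum_{j=1}^i(A^\top)^{i-j}u_j-\mathbb 1\sum_{j=1}^iv^\top u_j\Big\|_\infty\le C\max_{j\le i}w_j.\tag{12}$$

By the strong law, every solution of (10), started at any time, has $x_{k,i}(\theta)/i\to r_U(\theta)$. Together with (3), this proves (a).

For (b), let $\tilde x$ solve (10) from zero. For large $K$, with probability at least $1/2$ we have $K+\tilde x_{k,i}(\theta)>2w_i$ for all $k$, $i\ge1$ and $\theta\in U\setminus T$. On this event, suppose that all agents have transmitted $U$ up to time $i-1$. Then $\log[h\psi_{k,i}(\theta)/\psi_{k,i}(U^c)]>2w_i$, so each $\theta\in U\setminus T$ outscores all of $U^c$. All agents therefore transmit $U$ again. ∎

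When $\theta_0\in F$ and $m\ge1$, let $\Phi_i$ be the $m$-th largest of the numbers $M_i(\theta)$, $\theta\in F\setminus\{\theta_0\}$. Let $\mathcal V_R$ be the set of states with $\Phi+\Delta\le R$. In such a state, at most $m-1$ false hypotheses in $F$ have a height above $R$. One place in the message is thus within reach of $\theta_0$.

**Lemma 3 (Trap or vacancy).** *Let $\theta_0\in F$ and $m\ge1$. There is $R$ such that, from every state, with probability at least $1/4$ either the chain visits $\mathcal V_{2R}$ or $\mathcal E_U$ occurs for a trap $U$.*

*Proof.* By (6) and Markov's inequality, there is a constant $R_0$ such that, from every state, $\mathbb P(\Delta_i\le R_0)\ge1/2$ for large $i$. It suffices to obtain probability $1/2$ when $\Delta_0\le R_0$.

Let $R\ge2R_0$ be an integer, to be fixed below. If $\Phi_0\le R+R_0$, the state is already in $\mathcal V_{2R}$. Otherwise, $m$ false hypotheses in $F$ have height above $R$ at every agent. All agents then transmit the same set $U\not\ni\theta_0$. For $\theta\in U\setminus T$, define

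$$X_j(\theta)=v^\top x_0(\theta)+\sum_{t=1}^jv^\top g_t^U(\theta),\qquad X_j=\min_{\theta\in U\setminus T}X_j(\theta),\qquad\sigma=\inf\{j:X_j\le R\}.$$

With $C,\rho$ from (6), fix $\varepsilon\in(0,1/10]$ so small that $20C\varepsilon\le1-2\varepsilon-\rho$. Let $\mathcal G$ be the event that $w_{j+1}\le\varepsilon X_j$ for all $j<\sigma$.

*Step 1: $\mathcal G$ is likely.* Let $G_\theta(n)$ be the expected number of times $j<\sigma$ with $X_j(\theta)\in[n,n+1)$. Since $w_{j+1}$ is independent of the past,

$$\mathbb P(\mathcal G^c)\le\sum_{\theta\in U\setminus T}\ \sum_{n\ge R}G_\theta(n)\,\mathbb P(w_1>\varepsilon n).\tag{13}$$

We bound $G_\theta(n)$ uniformly in $R$ and in the starting point. Write $Y_j=X_j(\theta)-X_0(\theta)$.

If $r_U(\theta)\ne0$, the strong law gives $t$ with $\mathbb P(|Y_j|\ge1\text{ for all }j\ge t)\ge1/2$. The strong Markov property then gives $G_\theta(n)\le2t$.

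If $r_U(\theta)=0$, the walk is nondegenerate by Assumption 4. Restart it at its first visit to $[n,n+1)$ and cut it at its strict descending ladder epochs. Only pieces that begin at depth at most $n+1$ can begin before $\sigma$. Their expected number is at most $Cn$, because a renewal function grows at most linearly. Measured from its own starting point, a piece visits a unit interval $I$ on average

$$\sum_{j\ge0}\mathbb P(Y_1\ge0,\dots,Y_j\ge0,\ Y_j\in I)$$

times. By the duality lemma [13, Sec. XII.2], this sum is the renewal measure of $I$ for the weak ascending ladder heights, which is bounded over unit intervals. Thus $G_\theta(n)\le Cn$.

We have $\mathbb Ew_1<\infty$ always, and $\mathbb Ew_1^2<\infty$ if the second case occurs. Hence (13) is bounded by the tail of a convergent series. Fix $R$ so large that $\mathbb P(\mathcal G)\ge1/2$ for all of the finitely many $U$, and $R\ge40CR_0$ with $C$ from (6).

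*Step 2: unanimity persists on $\mathcal G$.* For $j<\sigma$ we have $X_{j+1}\ge(1-2\varepsilon)X_j$. For finite $j\le\sigma$, it follows that $X_j\ge R/2$ and that $w_t\le\varepsilon(1-2\varepsilon)^{-(j-t+1)}X_j$ for $t\le j$. By (6),

$$\Delta_j\le CR_0+\frac{C\varepsilon X_j}{1-2\varepsilon-\rho}\le\frac{X_j}{10}.$$

Suppose that all agents transmit $U$ up to a time $j<\sigma$. Then $v^\top x_j(\theta)=X_j(\theta)$ by (10), and (7) gives

$$\min_ky_{k,j+1}(\theta)\ge X_j-2\Delta_j-4\varepsilon X_j>0,\qquad\theta\in U\setminus T.$$

So they all transmit $U$ at time $j+1$, with positive heights on $U\setminus T$.

If $\sigma<\infty$, we get $\Phi_\sigma+\Delta_\sigma\le X_\sigma+2\Delta_\sigma\le2R$. If $\sigma=\infty$, then $\mathcal E_U$ occurs and all the walks stay above $R$. A walk with negative mean, or a nondegenerate walk with zero mean, is a.s. unbounded below. Outside a null event, $U$ must therefore be a trap. ∎

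### 3.3. Transmission of the truth

We first treat the case in which $\theta_0$ is imposed. Part (a) below is in the spirit of the truth-sharing theorems of [1, 2], which also exclude mixtures. Part (b) is uniform in the heights of the competitors of $\theta_0$.

**Lemma 4 (Imposed truth).** *Let $\theta_0\in T$. There is $\delta>0$ with the following properties.*

*(a) Almost surely, $\limsup_i\frac1i\log(1-\mu_{k,i}(\theta_0))\le-\delta/2$ for all $k$.*

*(b) For every $R$ there is $K$ such that, from any state with $\Delta_0\le R$, with probability at least $3/4$,*

$$x_{k,i}(\theta_0)\ge\min_\ell x_{\ell,0}(\theta_0)+\delta i/2-K\qquad\text{for all }k,i.$$

*Proof.* For $B\subset\Theta\setminus\{\theta_0\}$, put $\lambda^B_{k,i}=\log[\widehat\psi_{k,i}(B)/\widehat\psi_{k,i}(\theta_0)]$. If $B\supset U_{k,i}^c$, step (2) preserves the mass of $B$, and so

$$\lambda^B_{k,i}=\sum_\ell a_{\ell k}\lambda^B_{\ell,i-1}+\log Z_k+\log\frac{P_{k,\pi_k}(\xi_{k,i})}{L_k(\xi_{k,i}|\theta_0)}.\tag{14}$$

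Here

$$\widehat\pi_\ell=\widehat\psi_{\ell,i-1}(\cdot|B),\qquad Z_k=\sum_{\theta\in B}\prod_\ell\widehat\pi_\ell(\theta)^{a_{\ell k}},\qquad\pi_k=Z_k^{-1}\prod_\ell\widehat\pi_\ell^{\,a_{\ell k}}.$$

The arithmetic-geometric mean inequality gives $Z_k\le1$. Equality forces $\widehat\pi_\ell=\pi_k$ whenever $a_{\ell k}>0$. Let $\zeta^B_{k,i}$ be the sum of the last two terms of (14), with $\log Z_k$ replaced by $\max(\log Z_k,-1)$. Then $|\zeta^B_{k,i}|\le w_i$.

*Step 1: uniform drift.* If $B$ is determined by the past, the conditional mean of $v^\top\zeta_i^B$ is

$$\sum_kv_k\Big(\max(\log Z_k,-1)-D_{\sf KL}[L_k(\theta_0)\|P_{k,\pi_k}]\Big).$$

We claim that this is at most a constant $-\delta<0$. If $|T|+m=1$, it equals $-d(\{\theta_0\}^c)$. Otherwise, suppose that it tends to zero along a sequence of tuples $(\widehat\pi_\ell)$ of pmfs on $\Theta\setminus\{\theta_0\}$, and pass to a convergent subsequence. In the limit, $Z_k=1$ and, by Pinsker's inequality, $L_k(\theta_0)=P_{k,\pi_k}$ for all $k$. With common likelihoods, this contradicts Assumption 3. If all $a_{kk}>0$, the equalities $Z_k=1$ and connectivity force all $\pi_k$ to coincide, which again contradicts it.

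Now let $\zeta_j=\zeta_j^{B}$, where $B$ may depend on the history before time $j$. For any constant $C$, we claim that the probability of

$$\sum_{j\le i}v^\top\zeta_j+C\max_{j\le i}w_j\le K-\delta i/2\qquad\text{for all }i\ge1\tag{15}$$

tends to one as $K\to\infty$, uniformly in the initial state.

Choose $b$ with $\mathbb E[w_1;w_1>b]\le\delta/8$. The variables $v^\top\zeta_j1_{\{w_j\le b\}}$ are bounded by $b$ and have conditional mean at most $-7\delta/8$. By Azuma's inequality, their partial sums ever exceed $K/2-3\delta i/4$ with probability at most

$$\sum_{i\ge1}\exp\Big(-\frac{(K/2+\delta i/8)^2}{8b^2i}\Big),$$

which tends to zero. The rest of the left side of (15) is at most $\sum_{j\le i}w_j1_{\{w_j>b\}}+C\max_{j\le i}w_j$. This does not involve the state. By the strong law, it stays below $K/2+\delta i/4$ with probability tending to one. The claim follows.

Taking $B=\Theta\setminus\{\theta_0\}$ and combining (12), (14) and (15) gives $\limsup_i\lambda^B_{k,i}/i\le-\delta/2$ a.s. Since $Z_k\le1$, step (3) preserves this bound, which proves (a).

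*Step 2: proof of (b).* Let $B_i\subset F$ be the set of hypotheses omitted by some agent at some time in $[0,i]$, and put $\lambda_i=\lambda_i^{B_i}$. Since $B_i\supset U_{k,i}^c$, and since $M_0\le\Delta_0$ on $B_0$,

$$x_{k,i}(\theta_0)\ge-\lambda_{k,i},\qquad\lambda_{k,0}\le-x_{k,0}(\theta_0)+\Delta_0+\log H.\tag{16}$$

Let $\zeta_i=\zeta_i^{B_{i-1}}$. If $B_i=B_{i-1}$, then (14) gives $\lambda_i\le A^\top\lambda_{i-1}+\zeta_i$.

The set $B_i$ grows at most $m$ times. At such a time, each new element $\theta$ has $\min_ky_{k,i}(\theta)=0$, so $M_{i-1}(\theta)\le2\Delta_{i-1}+4w_i$ by (7). Therefore

$$\lambda^{B_i}_{\ell,i-1}\le\lambda_{\ell,i-1}+2\Delta_{i-1}+4w_i+\log H.$$

Applying (14) to $B_i$ now gives $\lambda_i\le A^\top\lambda_{i-1}+\zeta_i+C(\Delta_{i-1}+w_i)\mathbb 1$. Iterating, and using (6) and (12), we obtain

$$\lambda_{k,i}\le\max_\ell\lambda_{\ell,0}+\sum_{j\le i}v^\top\zeta_j+C\Big(\Delta_0+\max_{j\le i}w_j\Big).$$

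Part (b) follows from (15) and (16). ∎

Under sampling, any hypothesis can enter a message. Under max-belief sharing, only the data can bring it in, and we need one more assumption. Section 4 verifies it for Gaussian models and shows that it cannot simply be dropped.

**Assumption 5 (Rich signals; used only for $\beta=\infty$).** The filling is uniform. For every $B\subset F$ with $|B|>h$ and every $\theta\in B$, there are $J\subset B$ with $|B\setminus J|=h$ and $\kappa\in J\setminus\{\theta\}$ such that each of these events has positive probability:

1. At every agent, $\min_{\tau\in J}L_k(\xi_{k,i}|\tau)>H\max_{\tau\in B\setminus J}L_k(\xi_{k,i}|\tau)$.
2. At every agent, $\theta$ is the unique maximizer and $\kappa$ the unique minimizer of $L_k(\xi_{k,i}|\cdot)$ on $B$.

Under max-belief sharing all heights on $F$ are nonnegative, and we consider only such states.

**Lemma 5 (Steering).** *Let $\beta=\infty$ and let Assumption 5 hold. There is $b$ with the following property. For all $B,\theta$ as in that assumption and all $\Lambda,K>0$, there are $n$ and an event of positive probability, determined by the data at times $1,\dots,n$, on which $w_1,\dots,w_n\le b$ and the following implication holds. If $M_0\le\Lambda$ on $B$, and all agents transmit all of $B^c$ at times $1,\dots,n$, then $\min_kx_{k,n}(\theta)\ge K$.*

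*Proof.* Shrink the finitely many events of Assumption 5 so that $w_i\le b$ on them, and so that the strict comparisons in the second event hold with a factor $e^c$, where $0<c\le\log(H/h)$. We require the first event for a number of consecutive rounds, and then the second.

In the situation of the lemma, each agent omits the $h$ elements of $B$ with the smallest $\psi_{k,i}$. Since heights are nonnegative, a hypothesis $\tau\in B$ transmitted by agent $k$ satisfies

$$x_{k,i}(\tau)\le M_{i-1}(\tau)+\log\frac{hL_k(\xi_{k,i}|\tau)}{\sum_{\tau'\notin U_{k,i}}L_k(\xi_{k,i}|\tau')}.\tag{17}$$

Under the first event, an agent that transmits $\tau\in B\setminus J$ omits an element of $J$. Hence $M_i(\tau)\le(M_{i-1}(\tau)-c)^+$. After $\lceil\Lambda/c\rceil$ rounds, all heights on $B\setminus J$ vanish. At that time, $M(\kappa)\le\Lambda+4b\lceil\Lambda/c\rceil$ by (8).

Under the second event, (17) gives $M_i(\kappa)\le(M_{i-1}(\kappa)-c)^+$. The heights of $\kappa$ thus vanish after a number of rounds that depends only on $\Lambda$. Meanwhile, the inequalities $x_{k,i}(\theta)\ge x_{k,i}(\tau)$ for $\tau\in B\setminus J$ persist, because $\theta$ has the largest likelihood in $B$.

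Let $B'=((B\setminus J)\cup\{\kappa\})\setminus\{\theta\}$, so that $|B'|\ge h$. We have reached a time at which

$$\Gamma_i=\min_k\min_{\tau\in B'}\big(x_{k,i}(\theta)-x_{k,i}(\tau)\big)\ge0.$$

One more round of the second event gives $\psi_{k,i+1}(\theta)\ge e^{\Gamma_i+c}\max_{B'}\psi_{k,i+1}$. Since $|B'|\ge h$, the hypothesis $\theta$ is transmitted, and every omitted entry is at most $\max_{B'}\psi_{k,i+1}$. Uniform filling therefore cannot raise this maximum, and $\Gamma_{i+1}\ge\Gamma_i+c$. As $x_{k,i}(\theta)\ge\Gamma_i$, a further $\lceil K/c\rceil$ rounds suffice. ∎

**Lemma 6 (Adoption of the truth).** *Let $\theta_0\in F$ and $m\ge1$, and let Assumption 5 hold if $\beta=\infty$. For every $R$, the probability of $\mathcal E_0$ is bounded away from zero over initial states in $\mathcal V_R$.*

*Proof.* From a state in which all agents transmit $\theta_0$, define the *forced chain* by replacing $(T,m)$ with $(T\cup\{\theta_0\},m-1)$, keeping the same fillings and randomness. Lemma 4 applies to it, and its initial $\Delta$ is no larger than that of the original chain. The two chains agree as long as $\theta_0$ outscores, at each agent, the hypotheses that the forced chain omits.

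*Sampling.* In $\mathcal V_R$, the heights of $\theta_0$ are at least $-R$. All but at most $m-1$ of its competitors in $F$ have heights at most $R$. Require that, at time 1, the log-likelihood ratios and the variables $\gamma_{k,1}(\theta)$, $\theta\ne\theta_0$, are bounded by a large constant. Require also that all $\gamma_{k,1}(\theta_0)$ lie in a fixed unit interval sufficiently far to the right. This event has a positive probability that does not depend on the state. On it, all agents transmit $\theta_0$, and (6) gives $\Delta_1\le R'$ for a constant $R'$. In particular, $x_{k,1}(\theta_0)\ge-R'$.

Restart the clock there. By Lemma 4(b), there is $K$ such that, with probability at least $1/2$, the forced chain satisfies

$$x_{k,i}(\theta_0)\ge\delta i/2-K,\qquad\max_{\theta\ne\theta_0}\gamma_{k,i}(\theta)\le\delta i/4+K\qquad\text{for all }k\text{ and }i\ge1.$$

This event is independent of the variables $\gamma_{k,i}(\theta_0)$, which the forced chain does not use. On it, the chains agree forever if

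$$\gamma_{k,i}(\theta_0)>2K+\log H-\delta i/4\qquad\text{for all }k\text{ and }i\ge1.$$

These last events are independent, each has positive probability, and their complements have summable probabilities. Their intersection therefore has positive probability.

*Max-belief sharing.* Take $b$ from Lemma 5. By (6), there is $R'\ge R$ such that $\Delta_i\le R'$ as long as $w_1,\dots,w_i\le b$. By Lemma 4(b), there is $K>0$ such that, from any state with

$$\Delta\le R',\qquad\min_kx_k(\theta_0)\ge K,\tag{18}$$

the forced chain keeps all heights of $\theta_0$ above $\log H$ with probability at least $3/4$. The chains then agree forever. It remains to reach (18).

Put $\Lambda_0=\max(R,K)$ and $\Lambda_{s+1}=\Lambda_s+R+n_s(R'+4b)$, where $n_s$ is the largest duration in Lemma 5 for the parameters $(\Lambda_s,K)$. At most $m$ of the numbers $M_0(\tau)$, $\tau\in F$, exceed $\Lambda_0$. Hence some interval $(\Lambda_s,\Lambda_{s+1}]$ with $0\le s\le m$ contains none of them. Let $B=\{\tau\in F:M_0(\tau)\le\Lambda_s\}$.

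If $\theta_0\notin B$, then (18) already holds. Otherwise $|F\setminus B|\le m-1$, so $|B|>h$, and we apply Lemma 5 to $(B,\theta_0,\Lambda_s,K)$. On its event, (7) and the choice of $\Lambda_{s+1}$ keep all heights on $F\setminus B$ positive throughout. All agents therefore transmit $B^c$, and the chain reaches (18). Only finitely many pairs $(s,B)$ occur, so the probability is bounded away from zero. ∎

### 3.4. Belief collapse

**Theorem 1 (Belief collapse under self-selection).** *Let Assumptions 1–4 hold, and also Assumption 5 if $\beta=\infty$.*

*(i) With probability one, exactly one of the events $\mathcal E_0$ and $\mathcal E_U$, with $U$ a trap, occurs.*

*(ii) Almost surely on $\mathcal E_0$, $\mu_{k,i}(\theta_0)\to1$ exponentially fast for every $k$. Almost surely on $\mathcal E_U$, the beliefs obey (11). In particular, if $U$ is a trap and $m\ge1$, then $\mu_{k,i}(\theta_0)\to0$ exponentially fast and the beliefs concentrate on the minimizers of $d(\theta)$ over $U$.*

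*(iii) Let $m\ge1$. Then $\mathbb P(\mathcal E_0)>0$ for all initial beliefs. If $\beta<\infty$ or $m=1$, every trap has $\mathbb P(\mathcal E_U)>0$ for all initial beliefs. In the remaining case, this holds for a nonempty open set of initial beliefs.*

*Consequently, for $m\ge1$, the network learns $\theta_0$ almost surely from all initial beliefs if and only if there is no trap.*

*Proof.* (i) The events are disjoint. If $\theta_0\in T$, then $\mathcal E_0$ is certain. If $\theta_0\notin T$ and $m=0$, then $T$ is a trap and $\mathcal E_T$ is certain. In the other cases, let $\mathcal E$ be the union of the events. Lemmas 3 and 6 and the strong Markov property give $c>0$ such that $\mathbb P(\mathcal E)\ge c$ from every state. Since $\mathcal E$ is invariant under time shifts, its conditional probability given the history up to time $i$ is at least $c$ for every $i\ge1$. By Lévy's zero-one law, this conditional probability converges a.s. to $1_{\mathcal E}$. Thus $\mathbb P(\mathcal E)=1$.

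(ii) If $\theta_0\in T$, apply Lemma 4(a). Otherwise, on $\mathcal E_0$ the chain coincides with the forced chain started at some integer time. There are countably many such chains, and Lemma 4(a) applies to each. The claims on $\mathcal E_U$ follow from Lemma 2(a).

(iii) We may assume $\theta_0\in F$. Every state lies in some $\mathcal V_R$, so $\mathbb P(\mathcal E_0)>0$ by Lemma 6. For a trap $U$, it suffices to reach a state as in Lemma 2(b).

If $\beta<\infty$, then given the data there is a positive probability that all agents choose $U$ at times $1,\dots,n$. The resulting heights on $U\setminus T$ solve (10) and tend a.s. to infinity with $n$. A large $n$ therefore works. If $\beta=\infty$ and $m=1$, apply Lemma 5 with $B=F$ and $\{\theta\}=U\setminus T$. In any case, the required state is reached at time 1 with positive probability if all ratios $\mu_{k,0}(\theta)/\mu_{k,0}(U^c)$, $\theta\in U\setminus T$, are large enough. ∎

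For $T=\{\theta_{\sf TX}\}$, $m=0$ and uniform filling, Assumptions 4 and 5 are vacuous. Assumption 3 is then the condition imposed in [1] when $\theta_{\sf TX}=\theta_0$, and (11) gives the rate and the three regimes of [1].

For $T=\emptyset$ and $m=1$, Theorem 1 says that the beliefs a.s. collapse on a single hypothesis. The possible limits are exactly those $\theta$ with $d(\theta)<d(\{\theta\}^c)$, which are the hypotheses that [1] shows to be accepted when imposed. The regime of permanent indifference disappears. When the truth wins, it does so at the rate $d(\{\theta_0\}^c)$, as if it had been imposed from the start.

The trap condition does not involve $\beta$. With common likelihoods, it does not involve the network either. With uniform filling, $\theta_0\notin U$ implies $d(U^c)\le\log h$. Hence there is no trap when fewer than $m$ false hypotheses in $F$ satisfy $d(\theta)<\log h$.

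### 3.5. Fillings that prevent mislearning

Consider one-component messages, and suppose that all divergences $D_{\sf KL}[L_k(\tau)\|L_k(\theta)]$ are finite. Write $r^\tau(\theta)$ for the value of $r_{\{\theta\}}(\theta)$ when $\tau$ is true. We choose the filling by an information projection [14]. Related projections are used in composite hypothesis testing [15].

**Theorem 2 (Truth learning with projected fillings).** *There are fillings, independent of the true hypothesis, with*

$$r^\theta(\theta)>0>r^\tau(\theta)\qquad\text{for all }\tau\ne\theta\tag{19}$$

*if and only if no hypothesis is a mixture. With such fillings, the belief in an imposed $\theta_{\sf TX}$ tends a.s. to one if it is true and to zero otherwise. With $T=\emptyset$, $m=1$ and $\beta<\infty$, all agents a.s. learn the true hypothesis, whichever it is.*

*Proof.* Let $Q_\tau$ be the law of $(k,\xi)$, where $k\sim v$ and $\xi\sim L_k(\tau)$, and let $Q_q=\sum_\tau q(\tau)Q_\tau$. With $q=q_{\{\theta\}}$,

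$$r^\tau(\theta)=\int\log\frac{dQ_\theta}{dQ_q}\,dQ_\tau=D_{\sf KL}[Q_\tau\|Q_q]-D_{\sf KL}[Q_\tau\|Q_\theta].$$

If $\theta$ is a mixture with weights $\pi$, then $r^\theta(\theta)=\sum_\tau\pi(\tau)r^\tau(\theta)$, which rules out (19).

Otherwise, let $q^*$ minimize $D_{\sf KL}[Q_q\|Q_\theta]$ over pmfs on $\Theta\setminus\{\theta\}$. A minimizer exists by lower semicontinuity, and the minimum $I$ is positive. The Pythagorean inequality for projections on convex sets [14, Theorem 2.2] states that

$$D_{\sf KL}[Q_\tau\|Q_\theta]\ge D_{\sf KL}[Q_\tau\|Q_{q^*}]+I,\qquad\tau\ne\theta.$$

Take $q=(1-\eta)q^*+\eta/(H-1)$ with $\eta>0$ small. Then $r^\tau(\theta)\le-I-\log(1-\eta)<0$, while $r^\theta(\theta)=D_{\sf KL}[Q_\theta\|Q_q]>0$.

Finally, (19) implies Assumptions 3 and 4, and it excludes traps when $T=\emptyset$ and $m=1$. The remaining claims follow from (11) and Theorem 1. ∎

## 4. Illustrative Examples

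The filling is uniform and $T=\emptyset$ in this section.

### 4.1. Gaussian likelihoods

Let the agents have independent data and common Gaussian likelihoods, in any dimension, with identity covariance and distinct means $c_\theta$. These densities are linearly independent, which gives Assumption 3. It also shows that no $g^U_{k,i}(\theta)$ is constant, so Assumption 4 follows from independence across agents.

To check Assumption 5, fix $\theta\in B$. Take a point $\xi$ near $c_\theta$ whose distances to the means are distinct, and let $c_\kappa$ be the mean in $B$ farthest from $\xi$. Signals near $\xi$ give the second event. For $u=c_\kappa-\xi$, the Cauchy-Schwarz inequality shows that $\kappa$ uniquely maximizes $\langle u,c_\tau\rangle$ on $B$. Perturb $u$ so that these inner products are distinct, and let $J$ index the $|B|-h$ largest. Signals near a large positive multiple of $u$ give the first event. Theorem 1 thus applies for every $m$ and $\beta$, on every network.

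*The Gaussian example of [1].* The means are $0$, $0.2$ and $1$, and the first hypothesis is true. The total variation distance between $L(1)$ and $L(3)$ exceeds $0.38$, so Pinsker's inequality gives $d(\{2\}^c)>0.07>0.02=d(2)$. Convexity gives $d(\{3\}^c)\le0.01<0.5=d(3)$. Under max-belief sharing with $m=1$, the network therefore collapses a.s. on hypothesis 1 or hypothesis 2. Both outcomes have positive probability from all initial beliefs, including uniform ones.

*A longer message can hurt.* Take means $s\cdot(0,4,5,-12)$, with the first hypothesis true and $s>0$ small. Let $\bar c_U$ be the average of the means in $U^c$. Expanding the logarithm to second order gives

$$d(U^c)=-\mathbb E\log\Big(\frac1h\sum_{\tau\notin U}e^{c_\tau\xi-c_\tau^2/2}\Big)=\frac{\bar c_U^{\,2}}2+O(s^3),\qquad d(\theta)=\frac{c_\theta^2}2.$$

For $m=1$ and $U=\{2\},\{3\},\{4\}$, the values of $|\bar c_U|/s$ are $7/3$, $8/3$ and $3$. They are smaller than $4$, $5$ and $12$, respectively. There is no trap, and the truth is learned a.s.

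For $m=2$, the set $U=\{2,3\}$ has $|\bar c_U|/s=6>5$ and is a trap. The network can now collapse on hypothesis 2. The reason is that the truth is pooled with only the worst hypothesis, and their mixture fits the data poorly.

### 4.2. Binary likelihoods

Take common Bernoulli likelihoods with parameters $0.2$, $0.5$ and $0.7$, the second being true, and let $m=1$. The complements of the three hypotheses have parameters $0.6$, $0.45$ and $0.35$. The divergence from the truth increases with the distance of the parameter from $0.5$. Hence Assumptions 2–4 hold and there is no trap. Every finite $\beta$ gives almost sure learning.

For $\beta=\infty$ and uniform initial beliefs, however, the truth is never transmitted. As long as it has not been transmitted, its belief is minimal at every agent, and each signal gives another hypothesis a larger likelihood. So $\mu_{k,i}(\theta_0)\le1/3$ forever, and Theorem 1 fails without Assumption 5.

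### 4.3. Concluding remarks

The divergence comparison that governs one imposed topic also determines the possible outcomes when agents choose their own topics. Several questions are not settled here. We have not identified the exact learning rate on $\mathcal E_0$ for messages with several components. For max-belief sharing with $m\ge2$, we have not determined whether every trap can be reached from all initial beliefs. The self-aware approach of [1] is also outside our analysis.
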